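# Differentially Private Synthetic Extremes and a Phase Transition at Extreme Value Index $-1/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme value analysis relies on the largest records of a dataset, which are also the hardest to protect. We determine when these records can be replaced by differentially private synthetic ones at no asymptotic cost. We require the joint law of the synthetic upper order statistics to approach that of the real ones in total variation. Every tail procedure, including data-driven threshold selection, then behaves alike on both. Under a von Mises condition and at any fixed privacy budget, we construct a mechanism that achieves this for a fixed fraction of the sample, maximum included, whenever the extreme value index satisfies $\gamma\ge-1/2$. For $\gamma<-1/2$, no mechanism with a fixed budget can reproduce even the maximum. We then find the exact budget needed for the $k$ largest of $n$ observations when $k$ has the minimax optimal order. The necessary and sufficient condition is $\varepsilon\sqrt k\to\infty$ for $\gamma>-1/2$, $\varepsilon\ge n^{-o(1)}$ for $\gamma=-1/2$, and $\varepsilon\to\infty$ for $\gamma<-1/2$.

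## 1 Introduction

The largest incomes, insurance claims and firm sizes determine what can be learned about the extreme value index (EVI), high quantiles and tail risk. They are also the records most easily traced to their owners. A data holder would therefore like to publish a synthetic tail that protects each record and still supports whatever analysis a user chooses to run.

Such analyses are varied. They include the estimators of Hill (1975) and Pickands (1975), bootstrap intervals (de Haan and Zhou, 2024), and adaptive threshold rules (Carpentier and Kim, 2015; Boucheron and Thomas, 2015), which nearly attain the optimal rate of Hall and Welsh (1984). Private counterparts are few. Mahpud and Sheffet (2025) treated exact Pareto laws, Tan et al. (2026) estimated power-law exponents of graphs, and Tran et al. (2023) generated heavy-tailed synthetic data by private quantile regression.

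Distribution-invariant perturbation (Shen et al., 2022; Bi and Shen, 2023) aims to serve all analyses with one release. Tang, Wang and Li (2025) brought this idea to extremes. They perturbed exceedances while preserving a fitted generalized Pareto distribution (GPD), and obtained consistent intervals for a positive EVI. Their privacy theorems require the GPD parameters to be known, or estimated from a separate unprotected sample. The threshold is not perturbed, and the synthetic Hill estimator has twice the asymptotic variance of the real one (their Corollary 1). This leaves open whether an unknown tail can be preserved while every record is protected.

The strongest sense of preservation is closeness of joint laws in total variation. It has been studied for discrete and Gaussian models under the name of private sampling (Raskhodnikova et al., 2021; Cheu and Nayak, 2024; Zare Moayedi et al., 2026). For regular parametric models, Awan and Cai (2020) showed that sampling from a fitted model does not achieve it, and proposed a correction. These results do not cover tails. There the model is only approximate, the support is unknown, and the largest observations remain isolated however large the sample is.

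In this paper, we settle the question for tails that satisfy a von Mises condition. At any fixed budget, all but a slowly growing number of the largest observations can be reproduced, whatever the EVI $\gamma$. The remaining ones can be reproduced if and only if $\gamma\ge-1/2$. When the second-order index is $-\beta$ and $k\asymp n^{2\beta/(2\beta+1)}$ is the optimal tail size, we obtain the exact requirement on the budget $\varepsilon_n$.

| EVI | The $k$ largest observations can be reproduced if and only if |
|---|---|
| $\gamma>-1/2$ | $\varepsilon_n\sqrt k\to\infty$ |
| $\gamma=-1/2$ | $n^c\varepsilon_n\to\infty$ for every $c>0$ |
| $\gamma<-1/2$ | $\varepsilon_n\to\infty$ |

The value $-1/2$ is the classical boundary of regular endpoint estimation (Woodroofe, 1972; Hall, 1982; Smith, 1985). Janssen and Marohn (1994) studied the related question of how much information extreme order statistics carry. To our knowledge, the role of this boundary in privacy and the three budget conditions are new.

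Section 2 describes the mechanism, Section 3 states the results, and Section 4 treats tuning and two refinements. All proofs are in the Supplementary Materials at the end of the paper.

## 2 Private Synthetic Extremes

Let $Y_1,\dots,Y_n$ be independent with distribution function $F$, and let $\bar F=1-F$. Write $X_1\ge\dots\ge X_n$ for the order statistics, $X_{i:j}=(X_i,\dots,X_j)$, and $N(y)=\#\{i:Y_i>y\}$. For random vectors, $\mathrm{TV}(Z,Z')$ is the total variation distance between their laws.

**Definition (Dwork et al., 2006).** A randomized mechanism $\mathfrak m$ is $\varepsilon$-differentially private if $P\{\mathfrak m(\mathbf y)\in E\}\le e^\varepsilon P\{\mathfrak m(\mathbf y')\in E\}$ for all events $E$ and all $\mathbf y,\mathbf y'\in\mathbb R^n$ that differ in one coordinate.

Budgets add under composition and are unaffected by post-processing. For datasets that differ in $j$ records, the inequality holds with $e^{j\varepsilon}$, a property called group privacy (Dwork and Roth, 2014).

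Let $G_{\gamma,\sigma}(y)=1-(1+\gamma y/\sigma)_+^{-1/\gamma}$, $y\ge0$, be the GPD, with the usual limit at $\gamma=0$. Given $y_1<y_2<y_3$ and $p_1>p_2>p_3>0$, the *three-point fit* is the unique pair $(\hat\gamma,\hat\sigma_1)$ with
$$
y_i-y_1=\hat\sigma_1\frac{(p_1/p_i)^{\hat\gamma}-1}{\hat\gamma},\qquad i=2,3.
$$
When $p_1=2p_2=4p_3$, this is the estimator of Pickands (1975). Finally, $\mathrm{DL}(\varepsilon)$ denotes the discrete Laplace law with $P(\xi=z)\propto e^{-\varepsilon|z|/4}$, $z\in\mathbb Z$.

**Algorithm 1 (Private synthetic extremes).** The inputs are the data, $\varepsilon\in(0,1]$, $t_0\in(0,1/2]$, and integers $r,L$ with
$$
r\ge(50/\varepsilon)^{5/4},\qquad L\ge2r,\qquad16L^4\le t_0n.\tag{1}
$$
The output is $X^*_{1:m}$, where $m=\lfloor t_0n/4\rfloor$.

1. *Thresholds.* Let $k_j=2^{-j-1}t_0n$, and let $J$ be the first index with $k_J\le r/4$. For $j=0,\dots,J$, draw $q_j$ from the density proportional to
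$$\pi_j(y)\exp\{-k_j^{-4/5}|N(y)-k_j|\}.$$
Here $\pi_0$ and $\pi_1$ are standard Cauchy densities. For $j\ge2$, $\pi_j$ is Cauchy with location $q_{j-1}$ and scale $|q_{j-1}-q_{j-2}|$.

2. *Noisy counts.* Split each block $(q_j,q_{j+1}]$, $j<J$, into $\lceil k_j^{3/5}\rceil$ cells of equal length, and add the top cell $(q_J,\infty)$. Add independent $\mathrm{DL}(\varepsilon)$ noise to the number of observations in each cell.

3. *Resampling.* In each bounded cell, draw as many independent uniform points as its noisy count. Place the points of the top cell at $q_J$. Let $X^*_{r+1:m}$ be the points of ranks $r+1,\dots,m$ from the top.

4. *Extrapolation.* Let $K=L^4$ and $I=\{L,2L,4L,\dots\}\cap[L,L^2]$. Compute the three-point fit to $(X^*_{4K},X^*_{2K},X^*_K)$ with probabilities $(4K/n,2K/n,K/n)$, and set
$$
\hat\sigma=\frac1{|I|}\sum_{i\in I}\Big\{\hat\sigma_1(4K/i)^{\hat\gamma}+\hat\gamma\,(X^*_{r+1}-X^*_i)\Big\}.\tag{2}
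$$
Obtain $X^*_{1:r}$ by adding $X^*_{r+1}$ to an ordered sample of size $r$ from $G_{\hat\gamma,\hat\sigma}$.

If the thresholds are not increasing, a noisy count is negative, or there are fewer than $m$ points, the algorithm returns zeros. If Step 4 is undefined, it sets $X^*_1=\dots=X^*_r=X^*_{r+1}$.

Step 1 uses the exponential mechanism for quantiles (McSherry and Talwar, 2007; Smith, 2011). Step 2 is a perturbed histogram (Wasserman and Zhou, 2010), and resampling from bin counts is familiar from the comparison of experiments (Carter, 2002).

Three features adapt these tools to extremes. First, the thresholds are drawn so noisily that they are nearly independent of the data, yet each locates the next. Second, a cell near rank $i$ holds about $i^{2/5}$ points, which makes both the noise error and the discretization error summable over all blocks. Third, (2) averages over many ranks. Each summand estimates the GPD scale at $X^*_{r+1}$. At $\gamma=-1/2$ no single summand is accurate enough, but their average is.

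## 3 Theoretical Results

In this section, we first bound the error of Algorithm 1 (Theorem 1) and deduce the validity of inference from its output (Corollary 1). We then determine the budget that any mechanism needs (Theorem 2).

Fix $t_0\in(0,1/2]$, $B>1$, and a nondecreasing function $A$ with $A(0+)=0$. Let $Q(t)=F^{-1}(1-t)$.

**Condition 1.** On $(0,t_0]$, $Q$ is twice continuously differentiable and $Q'<0$. The functions $a(t)=-tQ'(t)$ and $g(t)=-ta'(t)/a(t)$ satisfy, for some $\gamma$,
$$
|Q(t_0)|+|\log a(t_0)|\le B,\qquad|g(t)|\le B,\qquad|g(t)-\gamma|\le A(t).
$$

The convergence $g(t)\to\gamma$ is the von Mises condition. It implies that $F$ has EVI $\gamma$, and it is the standard assumption for total variation approximation of extremes (Falk and Marohn, 1993; de Haan and Resnick, 1996). The choice $A(t)=Bt^\beta$ corresponds to second-order index $-\beta$. Nothing is assumed about $F$ below $Q(t_0)$.

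For $|\gamma_0|<B$, let $\mathcal F(\gamma_0,A)$ be the class of distributions that satisfy Condition 1 with $\gamma\ge\gamma_0$.

### 3.1 Distribution Invariance in Total Variation

**Theorem 1.** *Assume (1). Algorithm 1 is $\varepsilon$-differentially private. There is a constant $C=C(t_0,B)$ such that the following hold for every $F$ satisfying Condition 1.*

*(a) For any $\gamma$,*
$$\mathrm{TV}(X^*_{r+1:m},X_{r+1:m})\le C\varepsilon^{-2}r^{-1/10}.$$

*(b) If $\gamma\ge-1/2$, then*
$$
\mathrm{TV}(X^*_{1:m},X_{1:m})\le C\left\{\varepsilon^{-2}r^{-1/10}+\Big(\frac{\log(r\log L)}{\log L}\Big)^{1/2}+L^2A(5L^4/n)\right\}.
$$

Let $L\to\infty$ so slowly that $L^4=o(n)$ and $L^2A(5L^4/n)\to0$, and take $r=\lceil\log L\rceil$. For fixed $\varepsilon$, both bounds then tend to zero, which gives the following result.

**Corollary 1.** *For every $\varepsilon>0$ and every $A$, there are $\varepsilon$-differentially private mechanisms with*
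$$
\sup_{F\in\mathcal F(-1/2,A)}\ \sup_{0\le\phi\le1}\big|E\phi(X^*_{1:m})-E\phi(X_{1:m})\big|\to0,
$$
*where $\phi$ ranges over measurable functions. In particular, every confidence interval or test based on the $m$ largest observations has the same coverage or power on synthetic and real data, up to a uniform $o(1)$.*

**Remark.** The procedure may be randomized and may choose its threshold from the data. Corollary 1 thus covers the Hill estimator together with its bias, extreme quantile estimators, the bootstrap, and the intervals of Tang et al. (2025). No variance correction is needed, and repeated analyses use no further budget.

### 3.2 The Exact Privacy Budget

**Theorem 2.** *Let $A(t)=Bt^\beta$ with $\beta>0$, and let $k=k_n\asymp n^{2\beta/(2\beta+1)}$. There exist $\varepsilon_n$-differentially private mechanisms whose outputs satisfy*
$$
\sup_{F\in\mathcal F(\gamma_0,A)}\mathrm{TV}(X^*_{1:k},X_{1:k})\to0\tag{3}
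$$
*if and only if*

- *(i) $\varepsilon_n\sqrt k\to\infty$, when $\gamma_0>-1/2$;*
- *(ii) $n^c\varepsilon_n\to\infty$ for every $c>0$, when $\gamma_0=-1/2$;*
- *(iii) $\varepsilon_n\to\infty$, when $\gamma_0<-1/2$.*

*Each condition remains necessary if $\gamma=\gamma_0$ is known. Condition (iii) is necessary even for reproducing $X_1$ alone, and even if an additive term $\delta_n\to0$ is allowed in the definition of privacy.*

**Remark.** The three cases have a common interpretation. The observations with ranks between $i$ and $2i$ carry information proportional to $i^{1+2\gamma}$ about a shift of the tail, and privacy obscures roughly the top $\varepsilon^{-2}$ ranks. For $\gamma>-1/2$, these ranks are negligible as long as $\varepsilon^{-2}=o(k)$. For $\gamma=-1/2$, every dyadic block contributes equally, so the fraction lost is $\log\varepsilon^{-2}/\log k$. For $\gamma<-1/2$, a bounded number of records carry most of the information.

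Tang et al. (2025) take their privacy parameter $b$ below $k^{-1/2}$. By part (i), if such a value were the budget of the entire release, no mechanism could satisfy (3).

The lower bounds control one part of a perturbation by coupling and another by Hellinger distance. This idea comes from the work of Canonne et al. (2019) on private tests.

## 4 Computational Issues

### 4.1 Choice of Tuning Parameters

Algorithm 1 does not use $\gamma$, $B$, or the location and scale of $F$. The single choice $L=\lceil\log\log n\rceil$, $r=\lceil\log L\rceil$ works for every $A(t)=O\{(\log1/t)^{-c}\}$ with $c>0$. This includes all polynomial rates, as well as the normal and lognormal tails. For the finitely many $n$ at which the requirements of an algorithm fail, it returns zeros.

The densities in Step 1 are piecewise multiples of a Cauchy density, so the algorithm takes $O(n\log n)$ operations. The constants have not been optimized, and no claim is made about accuracy at moderate sample sizes.

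### 4.2 Refinements for Small and Large Budgets

A budget close to $k^{-1/2}$ permits only a few cells. They must then be filled from a fitted GPD.

**Algorithm 2 (Small budgets).** Let $\varepsilon\le1$, and fix positive integers $\omega$ and $M$.

1. Run Step 1 of Algorithm 1 with $r=\lceil k/\omega\rceil$, provided $r\ge(50/\varepsilon)^{5/4}$. Let $j_*$ be the last index with $k_{j_*}\ge4k$.
2. Split each block above $q_{j_*}$ into $M$ equal cells, add the top cell, and add $\mathrm{DL}(\varepsilon)$ noise to the counts.
3. Compute the three-point fit at $(q_{j_*},q_{j_*+1},q_{j_*+2})$ from the noisy exceedance frequencies.
4. Fill each cell, according to its noisy count, from the law $q_{j_*}+G_{\hat\gamma,\hat\sigma_1}$ conditioned on that cell. Return the $k$ largest points.

A diverging budget allows the top cell to be resolved directly.

**Algorithm 3 (Large budgets).** Let $\varepsilon\ge1$, and fix integers $r\ge50^{5/4}$ and $M$. Run Steps 1–3 of Algorithm 1 with budget 1, with one change. Split the top cell into $M^2$ consecutive cells of length $(q_J-q_{J-1})/M$ and one unbounded cell, and use $\mathrm{DL}(\varepsilon)$ noise for these. Place the points of the unbounded cell at its left endpoint. Return the $k$ largest points.

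Both algorithms return zeros if a step is undefined.

## Supplementary Materials

### S.1 Preliminary Lemmas

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $t_0$ and $B$. In S.3 and S.4 they may also depend on $\gamma_0$, $\beta$ and the constants in $k\asymp n^{2\beta/(2\beta+1)}$.

Let $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. We use that $\mathrm{TV}\le H$, $H^2\le2\mathrm{TV}$, $H^2\le\mathrm{KL}$, and that $H^2$ is subadditive over products. If $\log(p/p')$ oscillates by at most $x$, then $H^2\le x^2$.

Let $f$ be the density of $F$ in the tail, and let $\sigma=\bar F/f$. At $y=Q(t)$, differentiation gives
$$
\sigma(y)=a(t),\qquad\sigma'(y)=g(t),\qquad(\log f)'(y)=-\frac{1+g(t)}{\sigma(y)}.\tag{4}
$$
Also,
$$
\frac{a(t)}{a(t')}=\exp\int_t^{t'}g(x)\frac{dx}x,\qquad Q(t)-Q(t')=\int_t^{t'}a(x)\frac{dx}x.\tag{5}
$$
In particular, $a(t)\asymp a(t')$ when $t\asymp t'$.

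Put $a_j=a(k_j/n)$ and $W_j=\{y:|n\bar F(y)-k_j|\le k_j/10\}$. Call $q_j$ *good* if $q_j\in W_j$. Good thresholds are increasing and satisfy $q_{j+1}-q_j\asymp a_j$. Note that $r/8<k_J\le r/4$.

**Lemma 1.** *Let $50^{5/4}\le r\le t_0n/4$. The thresholds $q$ of Step 1 can be coupled with a vector $q^\circ$, independent of the data, so that with probability at least $1-Cr^{-1/10}$ we have $q=q^\circ$ and all thresholds are good.*

*Proof.* Generate $q^\circ$ as in Step 1, with $N(y)$ replaced by its mean $\mu(y)=n\bar F(y)$. Suppose that $q^\circ_0,\dots,q^\circ_{j-1}$ are good. Then $\pi_j\ge c/a_j$ on $W_j$. For $j\ge2$, this holds because the Cauchy scale is of order $a_j$ and $W_j$ lies within $Ca_j$ of the center. For $j\le1$, it follows from the bounds on $Q(t_0)$ and $a(t_0)$.

The set where $|\mu(y)-k_j|\le k_j^{4/5}/10$ has length at least $ca_jk_j^{-1/5}$. The normalizing constant $Z_j$ of the density of $q_j^\circ$ is therefore at least $ck_j^{-1/5}$. Hence $q_j^\circ$ fails to be good with probability at most $Ck_j^{1/5}\exp(-k_j^{1/5}/10)$.

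Next, uniformly in $y$,
$$
E\Big|e^{-k_j^{-4/5}|N(y)-k_j|}-e^{-k_j^{-4/5}|\mu(y)-k_j|}\Big|\le Ck_j^{-3/10}.
$$
For $\mu(y)\le2k_j$, this follows from $E|N(y)-\mu(y)|\le\mu(y)^{1/2}$. For $\mu(y)>2k_j$, Chebyshev's inequality gives $N(y)\ge3k_j/2$ except with probability $8/k_j$. Both exponentials are then at most $\exp(-k_j^{1/5}/2)$.

The total variation distance between the two normalized densities is at most $Z_j^{-1}$ times the $L^1$ distance between the unnormalized ones. Since $q^\circ$ is independent of the data, its expectation is at most $Ck_j^{-1/10}$. Given the data, couple the draws maximally one after another, and sum the failure probabilities over the geometric sequence $k_j$. ∎

**Lemma 2.** *Let $\Pi\sim\mathrm{Poisson}(\lambda)$ and $\xi\sim\mathrm{DL}(\varepsilon)$ be independent, with $\varepsilon\le1$. Then $H^2(\Pi+\xi,\Pi)\le C(\varepsilon^2\lambda)^{-2}$.*

*Proof.* We may assume $R=\varepsilon^2\lambda\ge1$. Put $w=\varepsilon\lambda/32$ and $\xi'=\xi1\{|\xi|\le w\}$. By fourth moments, each of the events
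$$\{\xi\ne\xi'\},\qquad\{|\Pi-\lambda|>w\},\qquad\{|\Pi+\xi'-\lambda|>w\}$$
has probability at most $CR^{-2}$. It therefore suffices to compare the mass functions $p$ of $\Pi$ and $p'$ of $\Pi+\xi'$ on $|x-\lambda|\le w$.

Let $d=(x-\lambda)/\lambda$, let $z$ be an integer with $|z|\le w$, and let $\ell=\log\{p(x-z)/p(x)\}$. The ratio equals $\prod_{i=0}^{z-1}(x-i)/\lambda$ for $z>0$ and $\prod_{i=1}^{|z|}\lambda/(x+i)$ for $z<0$. Thus
$$
|\ell-zd|\le Cz^2(d^2+1/\lambda),\qquad|\ell|\le2|z|(|d|+|z|/\lambda)\le\varepsilon|z|/8,
$$
and so
$$
|e^\ell-1-zd|\le C\{z^2(d^2+1/\lambda)+z^4/\lambda^2\}e^{\varepsilon|z|/8}.
$$
Average over $z=\xi'$. The linear term vanishes by symmetry, leaving $|p'(x)/p(x)-1|\le C(1+\lambda d^2)/R$. Squaring and summing against $p$ gives $CR^{-2}$. ∎

**Lemma 3.** *Let $\mathbf N$ be the vector of counts in finitely many disjoint cells of total probability at most $1/3$, with means $\lambda_i$. Obtain $\mathbf N^*$ by adding independent $\mathrm{DL}(\varepsilon)$ noise, $\varepsilon\le1$, to the coordinates in a set $\mathcal I$. Then*
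$$
\mathrm{TV}(\mathbf N^*,\mathbf N)\le C\varepsilon^{-2}\Big(\sum_{i\in\mathcal I}\lambda_i^{-2}\Big)^{1/2}+C\varepsilon^{-1}(|\mathcal I|/n)^{1/2}.
$$

*Proof.* Assign each observation outside the cells to an auxiliary cell $0$ with probability $1/2$. Then $\lambda_0\ge n/3$, and the sum $\Lambda$ of all the means is at most $2n/3$. Relative to independent Poisson variables $\Pi_i$ with the same means, the enlarged count vector has density
$$
\frac{P\{\mathrm{Poisson}(n-\Lambda)=n-\sum_ix_i\}}{P\{\mathrm{Poisson}(n)=n\}}\le C.
$$
Subtract the total noise $S$ from cell $0$. The perturbation now preserves $\sum_ix_i$, so the density factors out of the difference between the perturbed and unperturbed mass functions. The required distance is thus at most $C$ times its Poisson counterpart.

In the Poisson model, undoing the shift of cell $0$ costs at most $E|S|\max_xP(\Pi_0=x)\le C\varepsilon^{-1}(|\mathcal I|/n)^{1/2}$, by unimodality. The remaining coordinates are independent, and Lemma 2 applies. ∎

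**Lemma 4.** *Suppose that $\bar F(y_1)<t_0$ and $1/4\le\log\{\bar F(y_i)/\bar F(y_{i+1})\}\le2$ for $i=1,2$. Suppose also that $|\log\{p_i/\bar F(y_i)\}|\le\eta$ for $i=1,2,3$, and that $|g-\gamma|\le\eta$ on $(0,\bar F(y_1)]$. If $\eta\le c$, the three-point fit satisfies*
$$|\hat\gamma-\gamma|+|\hat\sigma_1/\sigma(y_1)-1|\le C\eta.$$

*Proof.* With $v_i=\log(p_1/p_i)$, the fit solves $y_{i+1}-y_i=\hat\sigma_1\int_{v_i}^{v_{i+1}}e^{\hat\gamma v}dv$ for $i=1,2$. By (5), the pair $(\gamma,\sigma(y_1))$ solves the same equations up to factors $e^{O(\eta)}$.

Let $\psi(x)=\log(\int_{v_2}^{v_3}e^{xv}dv/\int_{v_1}^{v_2}e^{xv}dv)$. Its derivative is the difference between the means of the densities proportional to $e^{xv}$ on two adjacent intervals. So $\psi$ increases from $-\infty$ to $\infty$, and $\psi'\ge c$ on $[-B-1,B+1]$. Since $\psi(\hat\gamma)-\psi(\gamma)=O(\eta)$, we get $\hat\gamma-\gamma=O(\eta)$. The first equation then gives the bound for $\hat\sigma_1$. ∎

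**Lemma 5.** *Let $\gamma\ge-\nu$ with $\nu\in[1/4,1/2]$, let $0<\bar F(u)<t_0$, and let $F_u$ be the law of $Y-u$ given $Y>u$. Suppose that, for some $\zeta\in(0,1)$,*
$$
\sup_{t\le\bar F(u)}|g(t)-\gamma|\le\zeta,\qquad|\hat\gamma-\gamma|\le\zeta,\qquad|\hat\sigma/\sigma(u)-1|\le\zeta.
$$
*Then $H^2(F_u,G_{\hat\gamma,\hat\sigma})\le C\zeta^2\min\{\log(e/\zeta),(1-2\nu)^{-1}\}$.*

*Proof.* Parametrize $y\ge u$ by $v=\log\{\bar F(u)/\bar F(y)\}$. The fitted law has reciprocal hazard $\hat\sigma(y)=\hat\sigma+\hat\gamma(y-u)$. By (5),
$$\sigma(u)\le e^{(\nu+\zeta)v}\sigma(y),\qquad y-u\le4e^{(\nu+\zeta)v}\sigma(y).$$
Since $\sigma'=g$, it follows that
$$
|\hat\sigma(y)/\sigma(y)-1|\le9\zeta e^{(\nu+\zeta)v}.\tag{6}
$$
We may assume $\zeta<1/54$. Let $v_1=-2\log(54\zeta)$, so that $e^{\zeta v_1}\le3$. On $[0,v_1]$, the right side of (6) is at most $27\zeta e^{\nu v}\le1/2$.

In the variable $v$, the true law has hazard 1, and the fitted law has hazard $w=\sigma/\hat\sigma$ on $[0,v_1]$. After censoring both laws at $v_1$, their Kullback–Leibler divergence is
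$$
\kappa=\int_0^{v_1}(w-1-\log w)e^{-v}dv\le C\zeta^2\int_0^{v_1}e^{(2\nu-1)v}dv.
$$
Removing the censoring increases $H^2$ by at most the sum of the two censored masses. The true mass is $e^{-v_1}=(54\zeta)^2$. The fitted mass is at most $2e^{-v_1}+2\kappa$, because the square roots of the two masses differ by at most $\sqrt\kappa$. ∎

### S.2 Proof of Theorem 1

**Privacy.** Changing one record changes $N(y)$ by at most 1. Given the earlier thresholds, the density of $q_j$ therefore changes by a factor of at most $\exp(2k_j^{-4/5})$. The budget of Step 1 is
$$
2\sum_jk_j^{-4/5}\le\frac{2(r/8)^{-4/5}}{1-2^{-4/5}}\le25r^{-4/5}\le\varepsilon/2.
$$
Given the cells, one record changes at most two counts, each by 1, so Step 2 has budget $\varepsilon/2$. The remaining steps are post-processing. The same argument applies to Algorithms 2 and 3.

**Part (a).** By Lemma 1, at a cost of $Cr^{-1/10}$ we may treat the thresholds as fixed and good. By (4), a cell in block $j$ has mean count of order $k_j^{2/5}$, and $\log f$ oscillates on it by at most $Ck_j^{-3/5}$. The top cell has mean count between $r/9$ and $r/3$. There are $O(n^{3/5})$ cells, of total probability less than $1/3$, and
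$$
\sum_i\lambda_i^{-2}\le C\sum_jk_j^{3/5-4/5}\le Cr^{-1/5}.
$$
By Lemma 3, replacing the noisy counts by the true counts costs $C\varepsilon^{-2}r^{-1/10}$.

Given the true counts, the real points are independent draws from $F$ conditioned on their cells. Over all bounded cells, the expected squared Hellinger distance between these draws and uniform draws is at most $C\sum_jk_j\cdot k_j^{-6/5}\le Cr^{-1/5}$.

Finally, except with probability $C/r$, the top cell holds at most $r$ points and at least $m$ points exceed $q_0$. On this event, moving the points of the top cell to $q_J$ does not change $X_{r+1:m}$. This proves (a).

**Part (b).** By (a), we may apply Step 4 to the real vector $X_{r+1:m}$. Put
$$
\bar A=A(5K/n),\qquad\eta=L^{-3/2}+\bar A,\qquad\Delta=(\log L)^{-1/2}+\bar AL\log L.
$$
Then $\eta L\log L\le C\Delta$. We may assume that $\Delta$ is below a small constant, since otherwise the claim is trivial.

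Write $X_i=Q(U_i)$ with increasing uniform order statistics $U_i$, and let $D_i=\log\{i/(nU_i)\}$. Rényi's representation gives $-\log U_i=\sum_{l=i}^nE_l/l$, with independent standard exponential variables $E_l$. Hence
$$
0\le E(D_iD_l)\le3/\max(i,l).\tag{7}
$$
Let $\Omega$ be the event that $|D_i|\le L^{-3/2}$ for $i\in\{K,2K,4K\}$ and $|D_i|\le1$ for $i\in I\cup\{r+1\}$. By (7), $P(\Omega^c)\le C/r$.

On $\Omega$ we have $U_{4K}\le5K/n$, so $|g-\gamma|\le\eta$ throughout the relevant range. Lemma 4 gives $\hat\gamma=\gamma+O(\eta)$. Together with (4) and (5), it also gives, for $i\in I$,
$$
\begin{aligned}
\hat\sigma_1(4K/i)^{\hat\gamma}&=a(i/n)\{1+O(\eta\log L)\},\\
\sigma(X_i)&=a(i/n)\{1+\gamma D_i+O(\eta+D_i^2)\},\\
\sigma(X_{r+1})&=\sigma(X_i)+\{\gamma+O(\eta)\}(X_{r+1}-X_i).
\end{aligned}
$$
The $i$th summand of (2) therefore differs from $\sigma(X_{r+1})$ by
$$
a(i/n)\{-\gamma D_i+O(D_i^2+\eta\log L)\}+O(\eta)(X_{r+1}-X_i).
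$$

We now use $\gamma\ge-1/2$. By (5), the nonrandom weights $w_i=\sqrt r\,a(i/n)/a(r/n)$ satisfy $w_i\le C\sqrt i\le CL$. On $\Omega$, (5) also gives $\sigma(X_{r+1})\asymp a(r/n)$ and $X_{r+1}-X_i\le Ca(r/n)(i/r)^{1/2}$. Thus, on $\Omega$,
$$
\sqrt r\,\Big|\frac{\hat\sigma}{\sigma(X_{r+1})}-1\Big|\le\frac C{|I|}\Big|\sum_{i\in I}w_iD_i\Big|+\frac C{|I|}\sum_{i\in I}\sqrt i\,D_i^2+C\eta L\log L.\tag{8}
$$
Since $I$ is a geometric sequence, (7) yields
$$
E\Big(\sum_{i\in I}w_iD_i\Big)^2\le C\sum_{i,l\in I}\Big\{\frac{\min(i,l)}{\max(i,l)}\Big\}^{1/2}\le C|I|.
$$
The second term in (8) has mean $O(L^{-1/2})$, and $|I|\ge\log L$. So the right side of (8) has mean at most $C\Delta$.

Let $\zeta$ be the largest of $\eta$, $|\hat\gamma-\gamma|$ and $|\hat\sigma/\sigma(X_{r+1})-1|$, truncated at 1. We have shown that $E(\zeta1_\Omega)\le C\Delta/\sqrt r$.

Given $X_{r+1:m}$, on $\Omega$, the $r$ real excesses form an ordered sample from $F_{X_{r+1}}$. By Lemma 5 with $\nu=1/2$, their total variation distance from the synthetic excesses is at most $C\sqrt r\,\zeta\{\log(e/\zeta)\}^{1/2}$. This also holds trivially when $\zeta=1$. The function $x\{\log(e/x)\}^{1/2}$ is increasing and concave on $[0,1]$. By Jensen's inequality, the error of Step 4 is at most
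$$
C/r+C\Delta\{\log(r\log L)\}^{1/2}.
$$
Since $r\le L$, this proves (b). ∎

### S.3 Proof of Theorem 2: Sufficiency

In cases (i) and (ii), we may replace $\varepsilon_n$ by $\min(\varepsilon_n,1)$.

**Case (i).** Use Algorithm 2 with fixed $\omega$ and $M$. Its requirement on $r$ holds for large $n$, because $\varepsilon_n\ge k^{-1/2}$. By Lemma 1, we may fix good thresholds at cost $o(1)$. The number of cells is bounded, and each has mean count at least $ck/(\omega M)$. Since $\varepsilon_n^2k\to\infty$, Lemma 3 lets us replace the noisy counts by the true counts at cost $o(1)$, both in the fit and in the filling.

Fix a large $T$, and put $\eta=Tk^{-1/2}$ and $\nu=\max(1/4,-\gamma_0)<1/2$. We have $\bar F(q_{j_*})\le9k/n$ and $A(9k/n)\le\eta$. The three exceedance counts are binomial with means of order $k$. So, for large $n$, the assumptions of Lemma 4 hold except with probability $C/T^2$. In that case, (6) gives
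$$
|\hat\sigma(y)/\sigma(y)-1|\le C\eta\omega^\nu,\qquad q_{j_*}\le y\le q_J.
$$

On the top cell, Lemma 5 bounds the squared Hellinger distance per point by $C\eta^2\omega^{2\nu}$. This cell has mean count $O(k/\omega)$.

On a bounded cell, (4) shows that the derivatives of the true and fitted log densities differ by at most $C_\omega\eta/\sigma(y)$. The cell has length $O(\sigma(y)/M)$, so the squared Hellinger distance per point is at most $C_\omega\eta^2/M^2$. These cells have total mean count $O(k)$.

Combining the bounds,
$$
\limsup_n\sup_F\mathrm{TV}(X^*_{1:k},X_{1:k})\le CT^{-2}+CT\omega^{\nu-1/2}+C_\omega T/M.
$$
Choosing $T$, then $\omega$, then $M$ makes this arbitrarily small. A diagonal choice of $\omega_n$ and $M_n$ gives (3).

**Case (ii).** Use Algorithm 1 with $L=\lfloor n^{\beta/(4\beta+3)}\rfloor$ and $r=\lceil\varepsilon_n^{-20}\log n\rceil$. Then $r=n^{o(1)}$, so (1) holds for large $n$. All three terms in Theorem 1(b) tend to zero.

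**Case (iii).** Use Algorithm 3 with fixed $r$ and $M$. Since $\varepsilon_n\to\infty$, the noise in all $M^2+1$ new cells is zero with probability tending to one. Apply the proof of Theorem 1(a), with $\mathcal I$ consisting of the other cells. This bounds every error by $Cr^{-1/10}+o(1)$, except the error from filling the new cells.

Fix $T$, and define $y_T$ by $\bar F(y_T)=e^{-T}\bar F(q_J)$. By (4) and (5), we have $y_{T+1}-q_J\le C_Ta_J$, $y_{T+1}-y_T\ge c_Ta_J$, and $|(\log f)'|\le C_T/a_J$ on $[q_J,y_{T+1}]$. For large $M$, every new cell that meets $(q_J,y_T]$ is therefore bounded, and $F$ conditioned on it is within $C_T/M$ of the uniform law. The other new cells have conditional probability at most $e^{-T}$ given $Y>q_J$.

The expected number of points above $q_J$ is less than $r$, so
$$
\limsup_n\sup_F\mathrm{TV}(X^*_{1:k},X_{1:k})\le Cr^{-1/10}+r(e^{-T}+C_T/M).
$$
Choose $r$, then $T$, then $M$, and diagonalize. ∎

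### S.4 Proof of Theorem 2: Necessity

One perturbation serves all three cases. Let $\gamma=\gamma_0$, and let $F_0$ be the shifted GPD with $Q_0(t_0)=0$ and $a(t)=(t/t_0)^{-\gamma}$. Fix a smooth nonincreasing function $\chi$ that equals 1 on $(0,1]$ and 0 on $[2,\infty)$. For $h>0$, define $F_h$ and $\eta$ by
$$
Q_h(t)=Q_0(t)+h\chi(nt/k),\qquad\eta=h/a(k/n).
$$
With $x=nt/k$, the function $a$ is multiplied by $1-\eta x^{1+\gamma}\chi'(x)$. The function $g$ of $F_h$ is therefore $\gamma+O(\eta)$ on $[k/n,2k/n]$ and $\gamma$ elsewhere. Since $(k/n)^\beta\asymp k^{-1/2}$, there is $c_0>0$ such that $F_0,F_h\in\mathcal F(\gamma_0,A)$ for large $n$ whenever $\eta\le c_0k^{-1/2}$.

Put $u_0=Q_0(2k/n)$ and $u_1=Q_0(k/(2n))$. For small $\eta$, (4) and (5) give
$$
f_h=f_0\ \text{ below }u_0,\qquad f_h=\{1+O(\eta)\}f_0\ \text{ on }[u_0,u_1],\qquad f_h(y)=f_0(y-h)\ \text{ above }u_1.\tag{9}
$$

In each case, suppose that (3) holds, and pass to a subsequence along which the budget condition fails. Affine changes of the axis preserve privacy, $\eta$ and all distances, so we may compute in convenient coordinates.

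**Case (i).** Suppose that $\varepsilon_n\sqrt k$ is bounded, and take $\eta=c_0k^{-1/2}$. Since $\gamma>-1$, $f_0$ is decreasing, and
$$
\int_{u_1}^\infty|f_h-f_0|=\bar F_h(u_1)-\bar F_0(u_1)\sim hf_0(u_1)=2^{-\gamma-1}\eta k/n.
$$
With (9), this gives $\mathrm{TV}(F_0,F_h)=O(\sqrt k/n)$. The two samples can thus be coupled to differ in at most $C\sqrt k$ records with probability tending to one. Group privacy gives a constant $C_1$ such that, for every event $E$,
$$
P_h(X^*_{1:k}\in E)\le C_1P_0(X^*_{1:k}\in E)+o(1).
$$

Let $E$ be the event that at least $k/2+z\sqrt{k/2}$ of the $k$ values exceed $u_1$. For the real data, its probability tends to $1-\Phi(z)$ under $F_0$ and to $1-\Phi(z-\mu)$ under $F_h$. Here $\Phi$ is the standard normal distribution function and $\mu=2^{-\gamma-1/2}c_0>0$. By (3),
$$1-\Phi(z-\mu)\le C_1\{1-\Phi(z)\}\quad\text{for every }z.$$
This fails for large $z$.

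**Case (ii).** Suppose that $\varepsilon_n\le n^{-2c}$, where we may take $0<c<2\beta/(2\beta+1)$. Use coordinates in which $\bar F_0(y)=y^2$ on $[-1,0]$. Take $h=(n\log n)^{-1/2}$, so that $\eta=2(k\log n)^{-1/2}$. Put $u_2=-n^{(c-1)/2}$, which exceeds $u_1$ for large $n$.

Let $\mathcal H_0$, $\mathcal H_1$ and $\mathcal H_2$ be the integrals of $n(\sqrt{f_h}-\sqrt{f_0})^2$ over $(-\infty,u_1]$, $(u_1,u_2]$ and $(u_2,\infty)$. By (9), $\mathcal H_0=O(k\eta^2)=o(1)$. For $u_1<y<0$,
$$
\frac{h^2}{2(|y|+h)}\le\big(\sqrt{f_h(y)}-\sqrt{f_0(y)}\big)^2\le\frac{2h^2}{|y|+h},
$$
and the interval $(0,h)$ contributes $nh^2=o(1)$. Integration gives
$$
\mathcal H_1=O(1),\qquad\mathcal H_2\ge\frac{nh^2}2\log\frac{|u_2|}h\ge\frac c4.\tag{10}
$$

We compare affinities $1-H^2/2$. The affinity is multiplicative over products, cannot decrease under a Markov kernel, and is uniformly continuous in total variation.

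Let $\tilde F$ agree with $F_h$ below $u_2$. Above $u_2$, give it the mass of $F_h$ and the conditional law of $F_0$. Since $\bar F_h(u_2)^{1/2}-\bar F_0(u_2)^{1/2}=h$,
$$
nH^2(F_0,\tilde F)=\mathcal H_0+\mathcal H_1+nh^2=\mathcal H_1+o(1).
$$
Samples from $F_h$ and $\tilde F$ can be coupled to differ in $O_p(n^c)$ records. As $n^c\varepsilon_n\to0$, group privacy shows that their output laws are at distance $o(1)$. The output laws under $F_0$ and $F_h$ therefore have affinity at least $e^{-\mathcal H_1/2}-o(1)$.

On the other hand, under both $F_0$ and $F_h$, fewer than $k$ observations exceed $u_1$ with probability tending to one. On that event, $X_{1:k}$ determines the ordered values $\max(Y_i,u_1)$, $i\le n$. Ordering an independent and identically distributed sample does not change affinities. The two laws of $X_{1:k}$ thus have affinity at most $e^{-(\mathcal H_1+\mathcal H_2)/2}+o(1)$.

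By (10), the two affinities stay a positive distance apart, which contradicts (3).

**Case (iii).** Suppose that $\varepsilon_n\le\varepsilon<\infty$, and allow an additive privacy term $\delta_n\to0$. Put $\alpha=-1/\gamma\in(0,2)$, and use coordinates in which $\bar F_0(y)=(-y)^\alpha$ on $[-1,0]$. Take $h=n^{-1/\alpha}$, so that $\eta=\alpha k^\gamma=o(k^{-1/2})$. By (9) and the substitution $y=-hx$,
$$
nH^2(F_0,F_h)\le o(1)+1+\alpha\int_0^\infty\big\{(x+1)^{(\alpha-1)/2}-x^{(\alpha-1)/2}\big\}^2dx\le C.
$$
The integral is finite because its integrand is integrable at zero and is $O(x^{\alpha-3})$ at infinity, with $\alpha<2$.

Write $H^2=H^2(F_0,F_h)$ and $S=\{f_h>4f_0\}$. Then $F_h(S)\le4H^2$, $F_0(S)\le H^2$, and $\int_{S^c}(f_h-f_0)^2/f_0\le9H^2$. Replace each observation from $F_h$ that falls in $S$ by a fresh draw from $F_0$. The resulting density $\tilde f=f_h1_{S^c}+F_h(S)f_0$ satisfies
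$$
\int\frac{(\tilde f-f_0)^2}{f_0}\le3\{9H^2+F_0(S)+F_h(S)^2\}\le\frac Cn.
$$
By the Cauchy–Schwarz inequality, an output event $E$ has probability at most $CP_0(E)^{1/2}$ under $\tilde f$. The expected number of replacements is at most $C$. Markov's inequality and group privacy now give, for every integer $j\ge1$,
$$
P_h(E)\le e^{j\varepsilon}\{CP_0(E)^{1/2}+j\delta_n\}+C/j.
$$
Hence $P_0(E)\to0$ implies $P_h(E)\to0$.

Take $E=\{X_1^*>0\}$. For the real maximum, $P_0(X_1>0)=0$, whereas $P_h(X_1>0)=1-(1-1/n)^n\to1-e^{-1}$. So $X_1^*$ cannot reproduce $X_1$ under both laws. ∎
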